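\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{The}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Proof}{\noindent\textbf{Proof:} }
\newcommand{\EndProof}{\hfill\rule{0.08in}{0.08in}\medskip}

\begin{document}

\title{A Pathwise Proof of Fluid and Diffusion Limits\\ for Bike Sharing Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Qian and Fan modeled a bike sharing system as a closed network of
fixed-rate servers, and stated that its heavy traffic limit is a
semimartingale reflecting Brownian motion (SRBM). We prove their theorem, in
a corrected form, by elementary sample path arguments that use no general
theory of SRBMs. We assume their heavy traffic conditions, the functional
central limit theorem for the primitive processes, and positive limiting
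capacities and initial stocks. The scaled numbers of bikes then converge. If
every station has positive limiting variance, the idle times and deflection
counts converge jointly with them, and the limit is an SRBM adapted to its
driving Brownian motion. The corrections concern the covariance matrix and
the scaling of idle times at nodes whose rates tend to zero. We show that
both are necessary, and that neither the positivity condition nor the
variance condition can be omitted.

\vskip 0.5cm

\textbf{Keywords:} Bike sharing, closed queueing network, heavy traffic,
Skorohod problem, pathwise uniqueness.
\end{abstract}

\section{Introduction}

A bike sharing system lets a user take a bike from one station and leave it
at another. Service fails in two ways: an empty station loses its users, and
a full station deflects an arriving rider to some other station.

Systems with many stations have been studied by mean-field methods; see
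Fricker and Gast \cite{FG} and Tao and Pender \cite{TP}. For a fixed number
of stations, renewal arrivals and general riding times, Li, Qian and Fan
\cite{LQF} represented the system as a closed queueing network. Their main
result \cite[Theorem 3]{LQF} asserts that the scaled queue lengths, idle
times and deflection counts converge to an SRBM in a box together with its
boundary processes. Our purpose is to give a short and self-contained proof.

Three lines of earlier work are relevant. {\bf (a)} For open networks with
finite buffers, limits in a box were obtained by Bardhan \cite{Bar}, Dai
\cite{DaiW}, and Dai and Dai \cite{DD}. The last two works combine an
oscillation inequality in polyhedra, a martingale property of limit points,
and the weak uniqueness theorem of Dai and Williams \cite{DW}. Kang and
Williams \cite{KW} give a general form of this method. It is the method
followed in \cite{LQF}, which is the only earlier treatment of this theorem
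that we know. However, the $\mathcal{S}$-matrix condition that the method
requires fails at the origin of the box, since here the coordinates of every
reflection vector sum to zero. {\bf (b)} For pathwise constructions,
Harrison and Reiman \cite{HR} used a contraction that needs a spectral
radius below one, and Chen and Mandelbaum \cite{CM} treated closed networks
without capacity limits. Shashiashvili \cite{Sha} proved uniqueness in an
orthant by comparing boundary processes in total variation. Kella and Whitt
\cite{KeW} showed that the $\ell^1$ distance between two ordered solutions
with the same input increments does not increase. {\bf (c)} For spectral
radius one, Mandelbaum treated a planar case; see Bass \cite{Bass}. Bass and
Burdzy \cite{BB} proved pathwise uniqueness in an orthant for Brownian input
and a completely-$\mathcal{S}$ matrix, using a fixed point theorem and weak
uniqueness. They also showed, in the plane, that the reflected path can be
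unique when the boundary processes are not.

{\bf Contributions of this paper:} The first contribution is the proof. We
keep the usual order of compactness followed by uniqueness, but obtain both
from the conservation of bikes. An oscillation bound follows from the fact
that a deflected bike must use a road before it reaches a station.
Uniqueness follows by adding one inequality per node, in the spirit of
\cite{Sha,KeW}; the boundary terms cancel because the routing matrices are
stochastic. We therefore need no analysis of the vertices of the box, no
martingale estimates for the networks, and no existence or uniqueness theorem
for reflected processes.

The second contribution is a correct statement, since Theorem 3 of
\cite{LQF} is false as printed. Its covariance matrix does not conserve
bikes, and its scaled idle times can diverge on the roads used after a
deflection. Theorem \ref{thm:diff} below repairs these two points. It also
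makes explicit two conditions that are implicit in \cite{LQF}: the limiting
capacities and initial stocks are positive, and each station has positive
limiting variance. The variance condition is not needed for the queue
lengths to converge. The routing probabilities are arbitrary, and need not be
irreducible.

{\bf Organization of this paper:} Sections 2 to 4 present the model and its
balance equations. Section 5 proves the oscillation bound and the fluid
limit. Section 6 proves uniqueness and the diffusion limit. Section 7
justifies the changes made to the original statement, and Section 8
concludes.

{\bf Useful notation:} Vectors are columns, a prime denotes transposition,
and $|v|=\sum_k|v_k|$. Paths are right continuous with left limits. We write
$\Rightarrow$ for weak convergence in the Skorohod topology, and u.o.c.\ for
uniform convergence on compact time intervals. If $f$ has bounded variation,
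$df$ is its Stieltjes measure and $|df|$ is the total variation measure of
$df$. We call a sequence of paths \emph{$C$-compact} if every subsequence has
a further subsequence converging u.o.c.\ to a continuous path. By the
Arzel\`a--Ascoli theorem, applied to polygonal interpolations, a sequence
$f^n$ with $f^n(0)$ bounded is $C$-compact if and only if
\begin{equation}\label{AA}
\lim_{h\downarrow0}\ \limsup_{n\to\infty}\
\sup_{s,t\le T,\ |t-s|\le h}|f^n(t)-f^n(s)|=0\quad\text{for every }T.
\end{equation}

\section{Model Description}

In this section, we recall the system studied in \cite{LQF}.

\textbf{(1) Stations and roads:} There are $N\ge2$ stations and a road
$j\to i$ for each pair $j\ne i$. Station $j$ has $K_j$ parking positions. The
fleet has $\sum_jC_j$ bikes, where $1\le C_j\le K_j$. In the basic initial
state, station $j$ holds $C_j$ bikes. As in \cite[Section 6]{LQF}, other
initial states are also allowed.

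\textbf{(2) Arrivals:} Users reach each station according to a renewal
process. A user who finds no bike leaves.

\textbf{(3) Returns:} A bike rented at station $j$ takes road $j\to i$ with
probability $p_{j\to i}$, and is then of class 1. A bike that finds station
$j$ full takes road $j\to i$ with probability $\alpha_{j\to i}$, and is then
of class 2. Here $\sum_{i\ne j}p_{j\to i}=\sum_{i\ne j}\alpha_{j\to i}=1$.

\textbf{(4) Dynamics:} The precise dynamics are given by the balance
equations of \cite[Section 4]{LQF}, with the fixed long-run rates of
\cite[Section 5]{LQF}. Each station, and each class on each road, releases
bikes according to a renewal process whose clock runs while it holds a bike.

\section{The Closed Queueing Network}

In this section, we put the model into matrix form.

\textbf{(1) Nodes:} The nodes are the stations $j$ and the road nodes
$(j\to i,d)$ with $d=1,2$. Their number is $m=N+2N(N-1)$. The letters $i,j$
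denote stations, and $k,l$ denote arbitrary nodes. We set $K_k=\infty$ at
road nodes. Roads that do not exist may simply be left out.

\textbf{(2) The routing matrices:} Let $P$ and $A$ be the $m\times m$
matrices with entries
\[
P_{j,(j\to i,1)}=p_{j\to i},\qquad A_{j,(j\to i,2)}=\alpha_{j\to i},\qquad
P_{(j\to i,d),i}=A_{(j\to i,d),i}=1,
\]
all other entries being zero. Both are stochastic. The matrix $P$ routes
completed services and $A$ routes deflections. The road rows of $A$ never
act, because roads do not deflect. We write $P_k$ and $A_k$ for the $k$th
rows. A \emph{recurrent class} always means a recurrent class of $P$; each
one contains a station.

\textbf{(3) The service and routing processes:} Node $k$ has a renewal
process $S_k$ with positive interevent times and rate $b_k$. The vector
$\Phi^k(q)$ counts the destinations of the first $q$ services at node $k$,
which are i.i.d.\ with law $P_k$. The vector $\Psi^j(q)$ counts the
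destinations of the first $q$ deflections at station $j$, which are i.i.d.\
with law $A_j$. The centered versions are
\[
\hat S_k(t)=S_k(t)-b_kt,\qquad \hat\Phi^k(q)=\Phi^k(q)-qP_k',\qquad
\hat\Psi^j(q)=\Psi^j(q)-qA_j'.
\]

\textbf{(4) Simultaneous events:} All services that end at the same instant
are carried out first. Any excess over a station's capacity is then
deflected. Thus a station is full at every time at which it deflects.

\section{The Joint Queueing Process}

In this section, we write the queue lengths as the solution of a reflection
problem.

Let $Q_k(t)$ be the number of bikes at node $k$, and let $Y^K_k(t)$ be the
number of deflections there up to time $t$. The busy time, the idle time and
the number of completed services are
\[
B_k(t)=\int_0^t1\{Q_k(s)>0\}\,ds,\qquad Y_k^0(t)=t-B_k(t),\qquad
D_k(t)=S_k(B_k(t)).
\]
The balance equations are
\[
Q(t)=Q(0)+\sum_k\Phi^k(D_k(t))-D(t)+\sum_j\Psi^j(Y^K_j(t))-Y^K(t).
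\]
Write $\hat S(B(t))$ for the vector with coordinates $\hat S_k(B_k(t))$.
After centering, the balance equations become
\begin{equation}\label{bal}
Q=X+(I-P')\diag(b)Y^0-(I-A')Y^K,
\end{equation}
where
\begin{equation}\label{X}
X(t)=Q(0)-(I-P')\bigl(bt+\hat S(B(t))\bigr)+\sum_k\hat\Phi^k(D_k(t))
+\sum_j\hat\Psi^j(Y_j^K(t)).
\end{equation}

\begin{Def}\label{def:reg}
Given positive capacities $K_k$, a triple of paths $(z,y,u)$ in
$\mathbb{R}^m$ is a \emph{regulation} of a path $x$ if
\begin{equation}\label{reg}
z=x+(I-P')y-(I-A')u,\qquad 0\le z_k\le K_k,
\end{equation}
the paths $y$ and $u$ are nondecreasing and start at $0$, the measure $dy_k$
is carried by $\{t:z_k(t)=0\}$, and $du_k$ is carried by $\{t:z_k(t)=K_k\}$.
In particular, $u_k=0$ at road nodes.

For $\kappa>0$, the regulation is \emph{$\kappa$-stocked} if all
$K_j\ge\kappa$ and, at each time $t$, each recurrent class has a node with
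$z_k(t)\ge\kappa$.
\end{Def}

By (\ref{bal}), the triple $(Q,\diag(b)Y^0,Y^K)$ is a regulation of $X$. A
bike can leave a recurrent class $G$ only by a deflection, and at that time
some station of $G$ is full. Hence
\begin{equation}\label{stock}
\sum_{k\in G}Q_k(t)\ \ge\ \min\Bigl\{\sum_{k\in G}Q_k(0),\ \min_jK_j\Bigr\},
\qquad t\ge0.
\end{equation}

The matrix $I-P'$ is singular. The next lemma deals with this by the familiar
device of deleting a nonempty node from a closed network; compare \cite{CM}.

\begin{Lem}\label{lem:lin}
There is a constant $c$, depending only on $P$, such that
$|v|\le c\,|(I-P')v|$ whenever $v$ has a zero coordinate in each recurrent
class.
\end{Lem}

\Proof The kernel of $I-P'$ is spanned by the stationary distributions of the
recurrent classes. Each of these is positive on its own class and zero
elsewhere. So if one node is chosen from each class, $I-P'$ is injective on
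the subspace of vectors vanishing at the chosen nodes. There are finitely
many such subspaces. \EndProof

\section{Fluid Limits}

In this section, we state the assumptions, bound the increments of a
regulation, and deduce the fluid limit.

Consider a sequence of networks, marked by a superscript $n$, with the same
$P$ and $A$. Put $\theta^n=-(I-P')b^n$ and
\begin{gather*}
\tilde Q^n(t)=\frac{Q^n(nt)}{\sqrt n},\qquad
\tilde X^n(t)=\frac{X^n(nt)}{\sqrt n},\\
L^n_k(t)=\frac{b_k^nY_k^{0,n}(nt)}{\sqrt n},\qquad
U^n(t)=\frac{Y^{K,n}(nt)}{\sqrt n},\\
\tilde S^n(t)=\frac{\hat S^n(nt)}{\sqrt n},\qquad
\tilde\Phi^{k,n}(t)=\frac{\hat\Phi^{k,n}(\lfloor nt\rfloor)}{\sqrt n},\qquad
\tilde\Psi^{j,n}(t)=\frac{\hat\Psi^{j,n}(\lfloor nt\rfloor)}{\sqrt n}.
\end{gather*}
A bar denotes fluid scaling, as in $\bar B^n(t)=B^n(nt)/n$.

\medskip
\textbf{(H1) The heavy traffic conditions:} The following limits exist and
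are finite:
\[
b^n\to b,\qquad \sqrt n\,\theta^n\to\theta,\qquad C_j^n/\sqrt n\to C_j,
\qquad K_j^n/\sqrt n\to K_j.
\]

\textbf{(H2) The primitive processes:} We have
\[
(\tilde Q^n(0),\tilde S^n,\tilde\Phi^n,\tilde\Psi^n)\Rightarrow
(\tilde Q(0),\tilde S,\tilde\Phi,\tilde\Psi).
\]
Here $\tilde S_k$, $\tilde\Phi^k$ and $\tilde\Psi^j$ are driftless Brownian
motions starting at $0$, independent of each other and of $\tilde Q(0)$.
Their covariances are $b_kc_k^2$, $\diag(P_k)-P_k'P_k$ and
$\diag(A_j)-A_j'A_j$, where $c_k$ is the coefficient of variation at node
$k$.

\textbf{(H3) Positivity:} All $K_j>0$, and almost surely
$\sum_{k\in G}\tilde Q_k(0)>0$ for each recurrent class $G$.

\medskip
Conditions (H1) and (H2) are those used in \cite[Sections 5 and 6]{LQF}. For
independent primitives and convergent initial states, (H2) is Donsker's
theorem together with its version for renewal processes \cite{Bil}. It holds,
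for example, if the service times at node $k$ are $v_k(q)/b_k^n$, with
$v_k(q)$ i.i.d.\ of mean one and variance $c_k^2$. Condition (H3) holds for
the basic initial state as soon as all $C_j>0$.

By the Skorohod representation theorem \cite[Theorem 6.7]{Bil}, a weakly
convergent sequence in a separable metric space can be realized so as to
converge almost surely. The $n$th network is a measurable function of its
initial state and primitives, and the limits in (H2) are continuous. We
therefore assume from now on that \emph{the convergence in (H2) holds almost
surely, u.o.c.}

The second step of the next proof is the classical estimate for the
reflection map of \cite{HR}.

\begin{Lem}\label{lem:osc}
Let $(z,y,u)$ be a $\kappa$-stocked regulation of $x$. Suppose that
$|x(v)-x(a)|\le\varepsilon$ for all $a,v\in[s,t]$, where
$\varepsilon<\kappa/(7m)$. Then
\[
|y(t)-y(s)|\le4cm\varepsilon,\qquad |u(t)-u(s)|\le m\varepsilon.
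\]
\end{Lem}

\Proof Write $\Delta f=f(t)-f(s)$. If $f$ is nondecreasing, $df$ is carried
by a set $E$, and $\Delta f>0$, then
\begin{equation}\label{last}
f(t)=\sup\{f(v):v\in E\cap(s,t]\}.
\end{equation}

\textit{Step 1: Deflections.} At a station $j$ we have $(A'u)_j=0$, and
$(P'y)_j$ is nondecreasing. So (\ref{reg}) gives, for $s\le a\le v\le t$,
\begin{equation}\label{station}
z_j(v)-z_j(a)+u_j(v)-u_j(a)\le\varepsilon+y_j(v)-y_j(a).
\end{equation}
Suppose that $z_j(v)=K_j$. If $y_j(v)>y_j(s)$, then (\ref{last}) on $[s,v]$
provides zeros $a$ of $z_j$ with $y_j(a)$ arbitrarily close to $y_j(v)$. Then
(\ref{station}) yields $K_j\le\varepsilon$, which is false. Hence
$y_j(v)=y_j(s)$, and (\ref{station}) with $a=s$ gives
$u_j(v)-u_j(s)\le\varepsilon$. By (\ref{last}), $\Delta u_j\le\varepsilon$.

\textit{Step 2: Idle times.} Let $k$ be any node. If $v\in(s,t]$ and
$z_k(v)=0$, then $z_k(v)-z_k(s)\le0$, so (\ref{reg}) gives
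\[
y_k(v)-y_k(s)\le\varepsilon+\Delta u_k+(P'\Delta y)_k.
\]
By (\ref{last}) and Step 1, $\Delta y_k\le2\varepsilon+(P'\Delta y)_k$; this
also holds when $\Delta y_k=0$. The coordinates of $(I-P')\Delta y$ are thus
at most $2\varepsilon$. They sum to zero, so
\begin{equation}\label{Ry}
|(I-P')\Delta y|\le4m\varepsilon.
\end{equation}

\textit{Step 3: A node that stays nonempty.} By (\ref{reg}), (\ref{Ry}) and
Step 1,
\[
|\Delta z|\le\varepsilon+4m\varepsilon+2m\varepsilon<\kappa.
\]
The same bound holds with any $v\in[s,t]$ in place of $t$. So a node with
$z_k(s)\ge\kappa$ is never empty on $[s,t]$, and has $\Delta y_k=0$. Each
recurrent class contains such a node. Lemma \ref{lem:lin} and (\ref{Ry}) now
give $|\Delta y|\le4cm\varepsilon$. \EndProof

\begin{The}\label{thm:fluid}
(Fluid Limit Theorem) Assume (H1) to (H3). Almost surely, the sequence
$(\tilde Q^n,\tilde X^n,L^n,U^n)$ is $C$-compact, and the following limits
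hold u.o.c.:
\[
\bar Y^{K,n}(t)\to0,\qquad \bar D^n(t)\to bt,\qquad
\bar B_k^n(t)\to t\ \text{ for each $k$ with }b_k>0.
\]
\end{The}

\Proof Fix a sample point at which the convergence in (H2) and the positivity
in (H3) hold. By (\ref{X}) and the definition of $D^n$,
\begin{align}
\tilde X^n(t)&=\tilde Q^n(0)+\sqrt n\,\theta^nt-(I-P')\tilde S^n(\bar B^n(t))
\nonumber\\
&\qquad+\sum_k\tilde\Phi^{k,n}(\bar D_k^n(t))
+\sum_j\tilde\Psi^{j,n}(\bar Y_j^{K,n}(t)),\label{Xn}\\
\bar D_k^n(t)&=b_k^n\bar B_k^n(t)+n^{-1/2}\tilde S_k^n(\bar B_k^n(t)).
\label{Dn}
\end{align}
The paths $\bar B_k^n$ are $1$-Lipschitz, so they form a $C$-compact
sequence. By (\ref{Dn}), so do the $\bar D^n_k$. Each deflection follows a
service completed at the same instant, so the increments of
$\bar Y_j^{K,n}$ are at most those of $\sum_k\bar D_k^n$. Thus all the time
changes in (\ref{Xn}) are $C$-compact, and hence so is $\tilde X^n$.

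The triple $(\tilde Q^n,L^n,U^n)$ is a regulation of $\tilde X^n$ with
capacities $K_j^n/\sqrt n$. By (\ref{stock}) and (H3), there is a $\kappa>0$
such that it is $\kappa$-stocked for all large $n$. Lemma \ref{lem:osc}
transfers (\ref{AA}) from $\tilde X^n$ to $L^n$ and $U^n$, and then
(\ref{reg}) transfers it to $\tilde Q^n$.

In particular, $L^n$ and $U^n$ are uniformly bounded on compact intervals.
Therefore
\[
b_k^n\bigl(t-\bar B_k^n(t)\bigr)=L_k^n(t)/\sqrt n\to0,\qquad
\bar Y^{K,n}(t)=U^n(t)/\sqrt n\to0\qquad\text{u.o.c.}
\]
Together with (\ref{Dn}), this gives the three limits. \EndProof

\section{Diffusion Limits}

In this section, we show that the compact sequence of Theorem
\ref{thm:fluid} has only one limit point.

We begin with the input. If $b_k=0$, then $\tilde S_k=0$, and the time change
$\bar B_k^n$ in (\ref{Xn}) does not affect the limit. So Theorem
\ref{thm:fluid} and (\ref{Xn}) give, almost surely and u.o.c.,
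\begin{equation}\label{Xlim}
\tilde X^n(t)\to\tilde X(t):=\tilde Q(0)+\theta t-(I-P')\tilde S(t)
+\sum_k\tilde\Phi^k(b_kt).
\end{equation}
This is a Brownian motion with initial state $\tilde Q(0)$, drift $\theta$
and covariance matrix
\begin{equation}\label{Gamma}
\Gamma=(I-P')\diag(b_kc_k^2)(I-P)+\sum_kb_k\bigl(\diag(P_k)-P_k'P_k\bigr).
\end{equation}
At a station $j$, the entry $\Gamma_{jj}$ is the sum of $b_kc_k^2$ over $j$
and the road nodes leading to $j$.

The next lemma shows that the input determines its regulation.

\begin{Lem}\label{lem:uniq}
Let $(z,y,u)$ and $(z^*,y^*,u^*)$ be continuous regulations of the same path
on $[0,T]$, with the same capacities.

(a) We have $z=z^*$.

(b) Suppose also that the regulations are $\kappa$-stocked for some
$\kappa>0$, that $y_k$ and $y_k^*$ are Lipschitz at all road nodes of class
2, and that $\{t:z_j(t)=K_j\}$ has Lebesgue measure zero for each station
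$j$. Then $y=y^*$ and $u=u^*$.
\end{Lem}

\Proof Put $\delta=z-z^*$, $\eta=y-y^*$ and $\nu=u-u^*$. Then
\begin{equation}\label{diff}
\delta=\eta-\nu+\xi,\qquad\text{where }\xi=A'\nu-P'\eta.
\end{equation}
All these paths are continuous, have bounded variation and start at $0$.

(a) We use the following fact: if $f$ is continuous and has bounded
variation, then $df$ vanishes on $\{f=0\}$. To see this, let
$g_q(a)=\int_0^a(1-q|w|)^+dw$ and let $q\to\infty$ in the chain rule
$g_q(f(t))-g_q(f(s))=\int_s^t(1-q|f|)^+df$. The result is
$\int_s^t1\{f=0\}\,df=0$ for all $s<t$.

We claim that at every node $k$, as measures on $[0,T]$,
\begin{equation}\label{key}
d(|\delta_k|)+|d\eta_k|+|d\nu_k|\le|d\xi_k|.
\end{equation}
On $\{\delta_k>0\}$ we have $z_k>0$ and $z_k^*<K_k$. So $dy_k$ and $du_k^*$
vanish there, which gives $d\eta_k\le0$ and $d\nu_k\ge0$. The left side of
(\ref{key}) is then $d\delta_k-d\eta_k+d\nu_k=d\xi_k$. By symmetry, on
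$\{\delta_k<0\}$ it is $-d\xi_k$.

On $\{\delta_k=0\}$, both $d\delta_k$ and $d(|\delta_k|)$ vanish by the fact
above, so $d\xi_k=d\nu_k-d\eta_k$. Since $z_k=z_k^*$ on this set, the
measures $d\eta_k$ and $d\nu_k$ are carried there by the disjoint sets
$\{z_k=0\}$ and $\{z_k=K_k\}$. Hence $|d\xi_k|=|d\eta_k|+|d\nu_k|$ on
$\{\delta_k=0\}$, and (\ref{key}) is proved.

Because $P$ and $A$ are stochastic,
\[
\sum_k|d\xi_k|\le\sum_{k,l}\bigl(P_{lk}|d\eta_l|+A_{lk}|d\nu_l|\bigr)
=\sum_l\bigl(|d\eta_l|+|d\nu_l|\bigr).
\]
Summing (\ref{key}) over $k$ and cancelling, we find that
$\sum_k|\delta_k|$ is nonincreasing. It starts at $0$, so $\delta=0$.

(b) Given a station $j$, choose $i$ with $\alpha_{j\to i}>0$ and let
$k=(j\to i,2)$. Since $\delta=0$, coordinate $k$ of (\ref{diff}) reads
\[
0=\eta_k+\alpha_{j\to i}\,\nu_j.
\]
So $\nu_j$ is Lipschitz. But $d\nu_j$ is carried by the Lebesgue null set
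$\{z_j=K_j\}$, and hence $\nu_j=0$.

Now (\ref{diff}) reduces to $(I-P')\eta=0$. Each time has a neighborhood on
which one node of each recurrent class stays nonempty. There the increments
of $\eta$ vanish at those nodes, and so at all nodes by Lemma \ref{lem:lin}.
Thus $\eta$ is locally constant, and $\eta=0$. \EndProof

Let $S$ be the box with side $[0,K_j]$ for station $j$ and side
$[0,\sum_jC_j]$ for each road node. Let $R$ consist of the columns of $I-P'$
and the station columns of $-(I-A')$. As in \cite{LQF}, there is no pushing
on the upper faces of the road nodes. A process $\tilde Q$ in $S$, with
boundary processes $L$ and $U$, is an \emph{$(S,\theta,\Gamma,R)$-SRBM} if
the following two conditions hold. First, $(\tilde Q,L,U)$ is almost surely a
continuous regulation of a Brownian motion $\tilde X$ with drift $\theta$ and
covariance $\Gamma$. Second, $\tilde X(t)-\theta t$ is a martingale for the
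filtration generated by $(\tilde Q,L,U)$.

\begin{The}\label{thm:diff}
(Diffusion Limit Theorem) Assume (H1) to (H3), and let $\tilde X$ and
$\Gamma$ be given by (\ref{Xlim}) and (\ref{Gamma}).

(a) Almost surely $\tilde X$ has a continuous regulation, and all its
continuous regulations have the same first component $\tilde Q$. Moreover,
$(\tilde Q^n,\tilde X^n)\Rightarrow(\tilde Q,\tilde X)$.

(b) Suppose also that $\Gamma_{jj}>0$ for every station $j$. Then
\[
(\tilde Q^n,\tilde X^n,L^n,U^n)\Rightarrow(\tilde Q,\tilde X,L,U),
\]
where
\[
\tilde Q=\tilde X+(I-P')L-(I-A')U
\]
is an $(S,\theta,\Gamma,R)$-SRBM, and $(\tilde Q,L,U)$ is adapted to the
completed filtration of $\tilde X$. Jointly with this convergence,
$Y_k^{0,n}(n\,\cdot)/\sqrt n\Rightarrow L_k/b_k$ at every node with $b_k>0$.
\end{The}

\Proof (a) Fix a sample point at which Theorem \ref{thm:fluid} and
(\ref{Xlim}) hold. Let $(\tilde Q,L,U)$ be a limit of $(\tilde Q^n,L^n,U^n)$
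along a subsequence. It is continuous, and (\ref{reg}) and monotonicity pass
to the limit. If $\tilde Q_k(t)>0$, then on some neighborhood of $t$ we have
$\tilde Q_k^n>0$ for all large $n$ in the subsequence. So $L_k^n$, and hence
$L_k$, is constant there. Likewise, $U_k$ is constant near any time at which
$\tilde Q_k<K_k$. Thus $(\tilde Q,L,U)$ is a regulation of $\tilde X$. By
Lemma \ref{lem:uniq}(a), $\tilde Q$ does not depend on the subsequence, so
$\tilde Q^n\to\tilde Q$ u.o.c. Its coordinates sum to $\sum_jC_j$, so it
stays in $S$.

(b) We check the hypotheses of Lemma \ref{lem:uniq}(b). Every limit point is
$\kappa$-stocked, because this property passes to the limit. At a road node
$k$ of class 2 we have $\theta_k^n=-b_k^n$. Hence $L_k^n$ is Lipschitz with
constant $\sqrt n\,b_k^n\to-\theta_k$, and $L_k$ is Lipschitz.

Next let $j$ be a station. Since $\Gamma_{jj}>0$, the law of the iterated
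logarithm gives, for each fixed $t$, almost surely,
\[
\limsup_{h\downarrow0}\frac{\tilde X_j(t+h)-\tilde X_j(t)}{h}=+\infty.
\]
By Fubini's theorem, almost surely this holds for almost every $t$. The path
$\tilde Q_j-\tilde X_j$ has locally bounded variation, so it has a finite
derivative almost everywhere. Hence for almost every $t$ there is an $h>0$
with $\tilde Q_j(t)<\tilde Q_j(t+h)\le K_j$. So $\{t:\tilde Q_j(t)=K_j\}$ is
a Lebesgue null set.

Lemma \ref{lem:uniq}(b) now shows that the limit point is unique. The whole
sequence therefore converges u.o.c.\ almost surely, and so in distribution.
Dividing $L_k^n$ by $b_k^n$ gives the assertion about $Y_k^{0,n}$.

For adaptedness we use the argument of Yamada and Watanabe \cite{YW}. Fix
$T$, and take two copies of $(\tilde Q,L,U)|_{[0,T]}$ that are conditionally
independent given $\tilde X|_{[0,T]}$. By Lemma \ref{lem:uniq} they are
almost surely equal. Their conditional law is thus a point mass, so
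$(\tilde Q,L,U)|_{[0,T]}$ is almost surely a measurable function of
$\tilde X|_{[0,T]}$. Conversely, $\tilde X$ is a linear function of
$(\tilde Q,L,U)$. The two completed filtrations coincide, and the martingale
property follows. \EndProof

\section{Comparison with the Original Statement}

In this section, we justify the differences between Theorem \ref{thm:diff}
and \cite[Theorem 3]{LQF}. Nothing here is used in the proof. Two differences
are only notational: we give each class on a road its own coordinate, and we
count $\tilde Q(0)$ once, inside $\tilde X$.

\textbf{(1) The covariance matrix:} The number of bikes is constant, so each
row of $\Gamma$ must sum to zero. In the matrix printed in \cite{LQF}, the
station rows have only nonnegative entries, so they cannot sum to zero unless
they vanish. Formula (\ref{Gamma}) is the covariance of the process
$\tilde X$ constructed there. It has the same entries $\Gamma_{jj}$ at the
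stations.

\textbf{(2) The idle times:} The printed theorem asserts that
$Y_k^{0,n}(n\,\cdot)/\sqrt n$ converges at every node. Theorem
\ref{thm:diff}(b) gives this when $b_k>0$. However, (H1) forces $b_k=0$ at
road nodes of class 2, and there the assertion is false in general.

Indeed, take any sequence satisfying (H1) and (H2) that starts in the basic
state with $0<C_j<K_j$. One example has $N=2$, exponential times, rate
$n^{-1/2}$ at the nodes of class 2, rate $1$ at the other four nodes,
$C_j^n=2\lceil\sqrt n\rceil$ and $K_j^n=3\lceil\sqrt n\rceil$. Since
$\tilde Q^n\to\tilde Q$ u.o.c.\ and $\tilde Q$ is continuous, there is a
random $\tau>0$ such that, for large $n$, no station is full before time
$n\tau$. Until then every node $k$ of class 2 is empty, so
\[
Y_k^{0,n}(nt)/\sqrt n\ \ge\ \sqrt n\,\min(t,\tau)\to\infty
\qquad\text{for }t>0.
\]
This also contradicts the limit $\bar B_k^n(t)\to t$ stated for these nodes
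in \cite[Theorem 1]{LQF}.

The factor $b_k^n$ in $L_k^n$ removes this divergence. The matrices of
\cite{LQF} are $R^0=(I-P')\diag(b)$ and $R^K$, which consists of the station
columns of $-(I-A')$. In any case where the printed idle times do converge
jointly to some $\tilde Y^0$, we have $L=\diag(b)\tilde Y^0$. Our limit
equation is then the original one,
$\tilde Q=\tilde X+R^0\tilde Y^0+R^K\tilde Y^K$, with $\tilde Y^K_j=U_j$.

\textbf{(3) Positivity:} The model in \cite{LQF} has $1\le C_j\le K_j$, and
the same symbols are used there for the scaled limits. If those limits are
positive, the basic initial state satisfies (H3). If they are allowed to
vanish, the conclusion fails. In the two-station example above, take
$C_j^n=K_j^n=1$. At least two of the four nodes of rate $1$ are idle at all
times, so the sum of their $L_k^n(t)$ is at least $2\sqrt n\,t$.

\textbf{(4) Positive variances:} The usual definition of an SRBM \cite{DW,KW}
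requires a positive definite covariance matrix. By (1), that is impossible
here. We retain only its consequence $\Gamma_{jj}>0$ at the stations. This
holds whenever the user arrivals have positive limiting rates and positive
coefficients of variation.

The condition cannot be omitted from Theorem \ref{thm:diff}(b). Take $N=3$
and
\[
p_{1\to2}=p_{2\to3}=p_{3\to1}=1,\qquad
\alpha_{1\to2}=\alpha_{2\to1}=\alpha_{3\to1}=1.
\]
Let all service times equal $1$ at the stations and at the three nodes of
class 1 on the cycle, and $\sqrt n$ elsewhere. Let
$K_j^n=8\lceil\sqrt n\rceil$. Start with stations 1 and 2 full, station 3
half full, and one bike at each of those three road nodes. For even $n$ only,
add one bike at node $(1\to2,2)$. Then (H1) to (H3) hold with $\Gamma=0$.

At each positive integer time every station releases one bike and receives
one along the cycle, so stations 1 and 2 stay full. The extra bike is
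deflected between them forever. Hence $U_1^n(t)+U_2^n(t)$ equals
$\lfloor\sqrt n\,t\rfloor/\sqrt n$ for even $n$ and $0$ for odd $n$, and it
does not converge for $t>0$.

\section{Concluding Remarks}

Under (H1) to (H3), the diffusion limit of the queue lengths follows from an
increment bound and the monotonicity of an $\ell^1$ distance. When the
station variances are positive, the boundary processes converge as well, and
the proof itself constructs the limiting SRBM. Two questions lie outside this
paper:

\begin{itemize}
\item whether the stationary distributions of the networks converge, as the
steady-state approximations of \cite[Section 7]{LQF} would require; and

\item whether the argument extends to roads modeled as infinite-server nodes,
for which Alwan and Ata \cite{AA} prove a diffusion limit in a related closed
network.
\end{itemize}

\end{document}
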